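# A task hierarchy of Behavior Trees with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we compare Behavior Trees (BTs) by the tasks they can accomplish in finite, fully observed, adversarial environments. The trees have no auxiliary variables and no Parallel node, and their Actions run until preempted. We say that an architecture *supports* a task if it can accomplish every achievable Boolean combination of instances of that task. We prove that BTs with memory nodes and eternal memory support an ω-regular task exactly when it is *staged*, meaning that it is decided by finitely many irreversible steps and by which events recur forever. This holds whether or not preemption erases a node's memory, and the criterion is decidable. We also determine the tasks supported by eternal memory alone and by pure BTs. This gives a closed-loop counterpart of the expressiveness hierarchy of Biggar, Zamani and Shames.

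## I. Introduction

A control architecture is chosen in order to get a job done. A designer who adopts Behavior Trees (BTs) [2] for their readability needs to know whether the job can be done by a BT, or whether a Finite State Machine (FSM) will have to be hidden in its variables.

Biggar, Zamani and Shames [1] compared architectures by the maps from input sequences to actions which they express. Pure BTs express the reactive maps, BTs with auxiliary variables match FSMs, and BTs with the usual memory constructs lie strictly in between. They left open which tasks this intermediate class corresponds to.

Results on emulation do not settle this question. The same gap occurs in structured programming. Some flowcharts cannot be structured without extra variables [3], [4], but a programmer who starts from a specification is free to write a different program. Likewise a task usually has many correct controllers, and we need only one of them to be a BT.

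Specifications are assembled from parts. A requirement is repeated for each room or each client, and the copies are joined by 'and', 'or' and 'not'. We therefore ask which regular tasks can be used freely in this way without ever forcing the designer to abandon BTs. We work with finite, fully observed environments and Actions which run until preempted. As in [1], the Parallel node is excluded.

The answer is the class of *staged* tasks. It contains reaching, avoiding, visiting in order, patrolling and fairness assumptions, and all their Boolean combinations. If any controller at all accomplishes a staged task, then so does a BT with no variables. Eternal memory handles the irreversible steps, and memory nodes handle recurrence.

No other regular task can be added. For each one, there is a combination of at most 204 instances, and an environment, in which an FSM succeeds and every BT with memory fails. An example is 'every request is eventually granted'. This is a statement about combinations, and a single instance may well be easy. The environments used report several events in one tick. If preemption erases memory then one event per tick is enough, with a number of instances depending on the task.

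Section II reviews earlier work, and Section III defines tasks and trees. Section IV proves the hierarchy and discusses its consequences, and Section V concludes.

## II. Related Work

The closest work is [1], from which we take the classes of trees. Its FSM separating BTs with memory from FSMs relies on a selected Action returning Failure. We need a separation in which Actions never fail and preempted nodes may keep their memory, and we prove one in Lemma IV.4. BTs with variables are studied in [7], and the treatment of preemption in [8]. Several methods synthesise BTs from fragments of temporal logic [9]–[11]. Our question is how large a fragment can be if no achievable specification is to be missed.

In the theory of games on graphs, finite memory suffices for all regular objectives [12]. The regular objectives needing no memory were characterised by Casares and Ohlmann [13]. Newman and Plummer [14] show that Boolean closure severely restricts classes of such objectives, and the lowest level of our hierarchy is in the same spirit. BTs with memory restrict how memory is organised rather than its amount, so these results do not locate them.

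Our construction for recurrence (Lemma IV.2) is Zielonka's recursive strategy [15], as developed in [16], [17]. Our contribution there is to show that BT nodes carry it out. The automata behind staged tasks are the partially ordered automata of [18]. Our lower bound starts from an idea familiar from structured programming, that a structured block has few exits [3]–[6]. Those results concern blocks which keep nothing once they are left. A preempted subtree may keep a great deal, and this needs a further argument.

## III. Formalising tasks for action selection mechanisms

Following [1], an *action selection mechanism* (ASM) is a map $f:\Sigma^*\to\mathcal A$, where $\Sigma$ is a finite set of inputs and $\mathcal A$ is a finite set of actions.

### A. The closed-loop execution model

Let $E$ be a finite set of *events*. We write $E^\infty$ for the finite and infinite words over $E$, and $\varepsilon$ for the empty word. The set of events occurring infinitely often in a word $\alpha$ is $\mathrm{Inf}(\alpha)$.

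**Definition III.1.** An *environment* consists of $\Sigma$, $\mathcal A$, an initial input $x_0$, a nonempty set $\Delta(x,a)\subseteq\Sigma$ for each input $x$ and action $a$, and a word $\lambda(x)\in E^*$ *reported* by each input. A *run* of $f$ is a sequence $x_0x_1\dots$ with $x_{t+1}\in\Delta(x_t,f(x_0\dots x_t))$. Its *trace* is the concatenation of the words $\lambda(x_t)$ over those $t$ for which $t=0$ or $x_t\ne x_{t-1}$.

Thus events are reported when an input is entered, and ticking again on the same input reports nothing new. Runs from other starting inputs are defined in the same way.

A *task* is a set $W\subseteq E^\infty$. An ASM *accomplishes* $W$ if the trace of every run lies in $W$. The task is *regular* if its finite words form a regular language and its infinite words form an ω-regular language.

**Definition III.2.** An *instance* of $W$ over an event set $E'$ is a task $\{\alpha:\rho(\alpha)\in W\}$, where $\rho:E'\to E\cup\{\varepsilon\}$ renames or ignores each event. A *mission built from* $W$ is a finite Boolean combination of instances of $W$ over a common event set.

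**Definition III.3.** A class **X** of architectures *suffices* for a task if, in every environment where some ASM accomplishes the task, some member of **X** does. It *supports* $W$ if it suffices for every mission built from $W$.

### B. Behavior Trees

Our trees are built from the following nodes.

- A *Condition* $[P]$, for any $P\subseteq\Sigma$, returns Success if the input is in $P$ and Failure otherwise.
- An *Action* $a\in\mathcal A$ always returns Running. Completion of an action is tested by Conditions.
- The *Sequence* $X\to Y$ ticks $X$. If $X$ returns Success it ticks $Y$ and returns the value of $Y$. Otherwise it returns the value of $X$. The *Fallback* $X\ ?\ Y$ is the same with Failure in place of Success.
- *Negation* exchanges Success and Failure.
- The *memory nodes* $X\to^*Y$ and $X\ ?^*\ Y$ each hold a bit, initially clear. When it is clear they act as Sequence and Fallback. When it is set they skip $X$ and return the value of $Y$. After the node is ticked, the bit is set exactly if $Y$ returned Running.
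- The *eternal memory* Decorator $U_S(X)$ acts as $X$ until it first returns Success. It then *latches*, and returns Success forever without ticking $X$. The Decorator $U_F(X)$ does the same for Failure.

Longer chains are nested to the right. If a node returns Running then so do its ancestors, so at most one Action is ticked on each input. That action is selected. If there is none, a fixed default action is selected.

A memory node is *halting* if its bit is cleared whenever a tick does not reach it. It is *retaining* if the bit is then left alone. Our constructions work for every assignment of these two conventions to the nodes. Except in Section IV-E, our lower bounds hold even if the designer chooses the assignment.

A *configuration* lists the values of all bits and latches. We write **mBT** for the class of all these trees, **eBT** for those without memory nodes, and **pBT** for those with neither kind of memory. Any map $\pi:\Sigma\to\mathcal A$ is implemented by the Fallback of the trees $[\pi^{-1}(a)]\to a$. We call this pure tree a *policy*.

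### C. Staged tasks

**Definition III.4.** A *stage automaton* over $E$ is a deterministic finite automaton $(Q,q_0,\delta)$ with no cycles other than self-loops, together with a family $\mathcal F_q\subseteq2^E$ for each *stage* $q\in Q$. Every word $\alpha\in E^\infty$ has a final stage $q$, and is accepted if $\mathrm{Inf}(\alpha)\in\mathcal F_q$. A task is *staged* if it is the set of words accepted by a stage automaton. It is a *milestone task* if each $\mathcal F_q$ can be taken to be $\emptyset$ or $2^E$.

Call $B_1^*e_1\cdots B_n^*e_nE^\infty$ an *ordered visit* if $B_i\subseteq E$ and $e_i\notin B_i$ for each $i$.

**Lemma III.5.** *Staged tasks and milestone tasks are each closed under instances and Boolean combinations. Milestone tasks are the Boolean combinations of ordered visits. Staged tasks are the Boolean combinations of ordered visits and the tasks '$e$ occurs infinitely often'.*

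*Proof.* Boolean combinations are accepted by product automata, which again have no cycles other than self-loops. For an instance, use the transitions $\delta(q,\rho(e))$, and accept $D$ at $q$ if $\rho(D)\setminus\{\varepsilon\}\in\mathcal F_q$.

An ordered visit is accepted by a chain of stages with a rejecting sink, and '$e$ occurs infinitely often' needs one stage. Conversely, the words whose stage changes begin with a given sequence of transitions form an ordered visit, in which the $B_i$ are the self-loops. There are finitely many such sequences. Hence 'the final stage is $q$' is a Boolean combination of ordered visits. ∎

## IV. Task expressiveness

We can now state the main result.

**Theorem IV.1 (The Task Hierarchy).** *Let $W$ be a regular task. For the environments and trees of Section III:*

*(a) **pBT** supports $W$ if and only if $W=\emptyset$ or $W=E^\infty$.*

*(b) **eBT** supports $W$ if and only if $W$ is a milestone task.*

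*(c) **mBT** supports $W$ if and only if $W$ is staged. If $W$ is not staged, **mBT** fails to suffice for some mission built from at most 204 instances of $W$.*

*(d) FSMs support $W$.*

Part (d) is classical [12], and the main content is (c). We first give the construction, then two lemmas for the converse, and complete the proof in Section IV-D.

### A. What can memory nodes accomplish?

Fix an environment, a colouring $c:\Sigma\to C$ with $C$ finite, and a family $\mathcal F\subseteq2^C$. Let $P,G\subseteq\Sigma$ be disjoint. A run *wins* $(P,G)$ if it stays in $P$ until it enters $G$, or if it stays in $P$ forever and its set of recurring colours is in $\mathcal F$.

Let $\mathrm{Win}(P,G)$ be the set of inputs in $P$ from which some ASM makes every run win. Call $(P,G)$ *winnable* if this set is all of $P$. Until it enters $G$, a winning ASM visits only inputs from which it still wins. Hence $(\mathrm{Win}(P,G),G)$ is always winnable.

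For nonempty $D\subseteq C$, let $D_1,\dots,D_m$ be the maximal nonempty subsets of $D$ whose membership in $\mathcal F$ differs from that of $D$. These are the children of $D$ in the Zielonka tree [15]. A nonempty subset of $D$ contained in no $D_j$ has the same membership as $D$. Define a template by

$$
T_D=\begin{cases}
\big((\square\ ?\ T_{D_1})\to^*\cdots\to^*(\square\ ?\ T_{D_m})\big)\to\pi & \text{if } D\in\mathcal F,\\[2pt]
(\square\to T_{D_1})\ ?\ \cdots\ ?\ (\square\to T_{D_m})\ ?\ \pi & \text{if } D\notin\mathcal F.
\end{cases}
$$

Each $\square$ is a blank Condition and $\pi$ is a blank policy. If $m=0$ then $T_D=\pi$. However the blanks are filled, $T_D$ always returns Running.

**Lemma IV.2.** *If $(P,G)$ is winnable and $c(P)\subseteq D$, the blanks of $T_D$ can be filled so that every run wins $(P,G)$, from every input in $P$ and every configuration.*

*Proof.* We use induction on $|D|$.

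*Case $D\in\mathcal F$.* For $x\in P$ choose $\pi(x)$ with $\Delta(x,\pi(x))\subseteq P\cup G$. Let the $j$th Condition test $c(x)\notin D_j$. Put $P_j=P\cap c^{-1}(D_j)$. The pair $(P_j,\,G\cup(P\setminus P_j))$ is winnable, and we fill $T_{D_j}$ for it. Every action selected on $P$ now leads into $P\cup G$.

Consider a run which stays in $P$. If $m=0$ it wins. If the chain of memory nodes returns Success infinitely often, then each of its $m$ Conditions succeeds infinitely often. The set of recurring colours is then contained in no $D_j$, so it is in $\mathcal F$. Otherwise the chain eventually stops advancing, and one $T_{D_j}$ is ticked on every later input. The rest of the run is a run of $T_{D_j}$ inside $P_j$, and wins by induction.

*Case $D\notin\mathcal F$.* We divide $P$ into layers. Start with $H=G$, and write $P'=P\setminus H$. As long as possible, add to $H$ a layer of one of these types:

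- type $0$: a single $x\in P'$ having an action $\pi(x)$ with $\Delta(x,\pi(x))\subseteq H$;
- type $j\ge1$: a nonempty set $\mathrm{Win}(P'\cap c^{-1}(D_j),H)$.

*Claim:* when this stops, $P'$ is empty. Otherwise take an ASM $f$ winning $(P,G)$ from an input in $P'$, and consider a finite part of a run of $f$ inside $P'$. It can be extended by one step inside $P'$, because no layer of type $0$ is available.

For each $j$, it can also be extended inside $P'$ so as to end with a colour outside $D_j$. Indeed, if its last colour is in $D_j$, then some continuation fails to win $(P'\cap c^{-1}(D_j),H)$. This continuation wins $(P,G)$, so it cannot stay in $P'\cap c^{-1}(D_j)$ forever. It therefore leaves that set at an input outside $H$. That input lies in $P'$ and has its colour outside $D_j$.

Repeating these extensions in turn gives a run of $f$ inside $P$ whose set of recurring colours is contained in no $D_j$. This set is not in $\mathcal F$, a contradiction.

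Now let the $j$th Condition test whether the input lies in a layer of type $j$. On the inputs of each such layer $L$, fill $T_{D_j}$ as the induction prescribes for $(L,H)$, with $H$ as it was just before $L$ was added. These prescriptions are compatible, because the layers are disjoint and Conditions and policies are defined input by input.

Each selected action leads to the same layer, an earlier layer or $G$. A run which avoids $G$ therefore stays eventually in one layer, of some type $j\ge1$. It then wins by induction. ∎

Call a stage automaton *stable* if $\delta(\delta(q,d),d)=\delta(q,d)$ for all stages $q$ and symbols $d$.

**Lemma IV.3.** *Let $A$ be a stable stage automaton over $C$. If some ASM makes $A$ accept the colour sequence $c(x_0)c(x_1)\dots$ of every run, then so does a tree in **mBT**. Apart from the contents of its Conditions and policies, this tree depends only on $A$. If every $\mathcal F_q$ is $\emptyset$ or $2^C$, the tree is in **eBT**.*

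*Proof.* Let $R_q$ be the set of inputs $x$ with $\delta(q,c(x))=q$ from which some ASM forces acceptance starting at stage $q$. Let $G_q$ be the set of inputs $x$ such that $p=\delta(q,c(x))$ differs from $q$ and $x\in R_p$. An ASM forcing acceptance stays in $R_q$ while the stage is $q$. By stability, it enters $G_q$ when the stage changes. So $(R_q,G_q)$ is winnable for $\mathcal F_q$, and $x_0\in R_{q_0}\cup G_{q_0}$.

Let $T^q$ be the tree given by Lemma IV.2 for this pair, with $D=C$. If $p_1,\dots,p_r$ are the successors of $q$ other than $q$, define

$$S_q=(N_{q,p_1}\to S_{p_1})\ ?\ \cdots\ ?\ (N_{q,p_r}\to S_{p_r})\ ?\ T^q,$$

$$N_{q,p}=U_S\Big(U_F\big([\delta(q,c(x))\in\{q,p\}]\big)\to[\delta(q,c(x))=p]\Big).$$

This recursion ends because $A$ has no cycles other than self-loops.

Suppose $S_q$ is ticked on every input from some time on, beginning in stage $q$ with nothing latched. While the stage remains $q$, each $N_{q,p}$ fails without latching, and $T^q$ selects the action. So either the run stays in $R_q$ and is accepted, or it enters $G_q$ and moves to a stage $p$. On that tick, each guard to the left of $N_{q,p}$ has its inner Decorator latch to Failure, and $N_{q,p}$ latches to Success. From then on $S_p$ is ticked on every input, beginning with one in $R_p$. By induction $S_{q_0}$ is the required tree.

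If $\mathcal F_q$ is $\emptyset$ or $2^C$ then $T^q$ is a single policy, which gives the last statement. ∎

### B. Can memory nodes keep a record?

We now show that no tree can keep track of a row of switches and report their positions on every tick.

Consider the cube $V=\{0,1\}^k$. A *letter* is a pair $(i,b)$ with $1\le i\le k$ and $b\in\{0,1\}$. If $s_i\ne b$, there is an *edge* with this letter from $s$ to the vertex obtained by setting bit $i$ to $b$. An edge is determined by its letter and its head.

Suppose the letters are among the inputs of a tree. Fix any rule which reads the selected action and the current letter as a vertex, called the *answer*. A pair $(\gamma,s)$ of a configuration and a vertex is *faithful* if the following holds. Whenever the tree starts in $\gamma$ and is given the letters of a path from $s$, it answers each edge with its head. Following an edge from a faithful pair gives another faithful pair.

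**Lemma IV.4.** *For $k=68$, no tree in **mBT** has a faithful pair.*

*Proof.* Suppose one does, and take a faithful pair with as many latched Decorators as possible. No further Decorator latches along any path. We may therefore replace the latched ones by constant Conditions and the others by their children. From now on the tree has no eternal memory.

We use one observation repeatedly. If a subtree does not return Running on a tick, then none of its bits becomes set, and all its halting nodes end the tick clear.

*Contexts.* A *context* $\kappa$ for a subtree $Z$ gives values to the bits outside $Z$. It is *transparent* if, on every letter, the tick reaches $Z$ and leaves $\kappa$ unchanged whenever $Z$ returns Running.

Let $\kappa$ be transparent. If $Z$ returns Success or Failure, the answer is determined by $\kappa$, the letter and that value. Let $F(\kappa)$ be the set of edges whose head is one of these two answers for their letter. It has at most two edges per letter. From a faithful pair with context $\kappa$, any edge outside $F(\kappa)$ makes $Z$ return Running and preserves $\kappa$.

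Call a vertex *calm* for $\kappa$ if at most 17 of its outgoing edges are in $F(\kappa)$. Since $|F(\kappa)|\le272<16\cdot18$, at most 15 vertices are not calm. Call an edge *good* if it is outside $F(\kappa)$ and its head is calm. Then:

1. each calm vertex has at least $68-17-15=36$ good outgoing edges;
2. each letter has at most $2+15=17$ edges which are not good.

Say that $Z$ is *in charge* if some faithful pair has a transparent context $\kappa$ for $Z$ and a vertex with at least 16 outgoing edges outside $F(\kappa)$. The whole tree is in charge, since its context is empty and we can walk to a calm vertex. We show that a subtree in charge cannot be a leaf, and must have a child in charge. This is a contradiction.

Let $Z$ be in charge with context $\kappa$, and let $K$ be the set of faithful pairs with context $\kappa$ and a calm vertex. One of the 16 edges is good, so $K$ is nonempty. It is closed under good edges, and $Z$ returns Running on all of them.

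*Leaves.* A Condition never returns Running. Suppose $Z$ is an Action. By (1), $K$ contains pairs at 36 or more vertices, so $Z$ answers at least $36^2$ distinct edges. There are only 136 letters, so two of these edges share a letter. They receive the same answer, which is impossible.

*Negation.* The child has the same context and the same set $F(\kappa)$, so it is in charge.

Fallback nodes are symmetric to Sequence nodes, so two cases remain.

*Case $Z=X\to^*Y$.* Suppose $Y$ returns Running on some good edge from $K$. Afterwards the bit of $Z$ is set and the halting nodes of $X$ are clear, so the context of $Y$ is transparent. As $Z$ passes on the value of $Y$, this context has the same set $F(\kappa)$. The vertex is calm, so $Y$ is in charge.

Otherwise $X$ returns Running on every good edge from $K$. After one such edge, the bit of $Z$ and the halting nodes of $Y$ are clear. So $X$ has a transparent context $\kappa'$, which further good edges preserve. At least 36 good edges are available next, and one of them leads to a vertex calm for $\kappa'$. Hence $X$ is in charge.

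*Case $Z=X\to Y$.* Assume that $X$ is not in charge.

*Claim:* from each pair in $K$, at most one good edge makes $X$ return Running. Suppose two do, with heads $t$ and $t'$. Neither ticks $Y$, so both leave $X$ in the same context $\kappa'$, and this context is transparent.

An edge of $F(\kappa')\setminus F(\kappa)$ can arise only from $X$ returning Success and $Y$ returning Running. There is thus at most one such edge per letter. Since $X$ is not in charge, at least 53 edges leaving $t$ are in $F(\kappa')$. At least 36 of these are outside $F(\kappa)$, and the same holds for $t'$. This gives 72 edges with distinct letters. But $t$ and $t'$ differ in two bits, so their outgoing edges use only 70 letters. This proves the claim.

Call a good edge from a pair in $K$ a *passing step* if $X$ does not return Running on it. On such a step $X$ returns Success and sets no bit. Choose a pair in $K$ with the fewest set bits in $X$. Let $\xi$ be its configuration of $X$, and let $K_\xi$ be the set of pairs in $K$ where $X$ has configuration $\xi$. By minimality, passing steps from $K_\xi$ stay in $K_\xi$.

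We show that every letter occurs on a passing step from $K_\xi$. Take a pair in $K_\xi$ with vertex $s$, and an index $i$. By (1) and the claim, at least 34 passing steps from this pair leave bit $i$ alone. So $K_\xi$ has pairs at 34 distinct vertices, each with an outgoing edge of letter $(i,1-s_i)$. At most 17 of these edges are not good. On at most one of them does $X$ return Running, since its answer would be fixed by $\xi$ and the letter. One of them is therefore a passing step. Repeating the argument from its head deals with the letter $(i,s_i)$.

What $X$ does from $\xi$ depends only on the letter. So on every letter it returns Success and stays in $\xi$. Hence $(\kappa,\xi)$ is a transparent context for $Y$ with the same set $F(\kappa)$, and $Y$ is in charge. ∎

### C. Tasks which are not staged

Next we find a switch inside every regular task which is not staged.

The *residuals* of $W$ are the tasks $u^{-1}W=\{\alpha:u\alpha\in W\}$ for $u\in E^*$. They are the states of an automaton, in which the event $e$ leads from $L$ to $e^{-1}L$. We use the following standard facts [19].

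- **(R1)** Regular tasks are effectively closed under Boolean operations, instances and residuals, and their emptiness is decidable. A regular task has finitely many residuals. If it is nonempty, it contains a *lasso* $yz^\omega$, where $z$ may be empty.
- **(R2)** For each regular $L$ there is a morphism $h$ from $E^*$ to a finite monoid with the following property. If $y_n,z_n$ are nonempty words with $h(y_n)=h(z_n)$ for all $n$, then $y_0y_1\dots\in L$ if and only if $z_0z_1\dots\in L$.
- **(R3)** Given an infinite sequence of words, we can discard finitely many and group the rest into consecutive blocks which all have the same idempotent image under $h$. This is a case of Ramsey's theorem.
- **(R4)** If idempotents $g,g'$ of a finite monoid $S$ satisfy $SgS=Sg'S$, then $g=mm'$ and $g'=m'm$ for some $m,m'\in S$.

For a residual $L$, let $B_L=\{e:e^{-1}L=L\}$. We say $W$ passes the *residual test* if:

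- its residual automaton has no cycles other than self-loops; and
- for each residual $L$, whether a word $\beta\in B_L^\infty$ lies in $L$ depends only on $\mathrm{Inf}(\beta)$.

A regular task which passes is staged, with its residuals as the stages.

**Lemma IV.5.** *If a regular task $W$ fails the residual test, then there are words $u,v$ and an event $e$ for which one of the following holds.*

*(A) The residuals $L_0=u^{-1}W$ and $L_1=e^{-1}L_0$ satisfy $v^{-1}L_1=L_0$, $L_1\not\subseteq L_0$ and $L_0\ne\emptyset$.*

*(B) There is a task $W'$, equal to $W$ or its complement, such that:*

- *the words of $u\{e,v\}^*$ are all in $W'$ or all outside it;*
- *$u(ev)^\omega\in W'$;*
- *$u\beta\notin W'$ whenever $\beta\in\{e,v\}^\omega$ contains $vv$ infinitely often.*

*Proof.* Suppose a cycle passes through two distinct residuals. Some transition on it, from $L_0$ to $L_1$, has $L_1\not\subseteq L_0$, since otherwise all the residuals on it would be equal. The set $L_0$ is nonempty because its residual $L_1$ is. This gives (A).

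Otherwise there are a residual $L=u^{-1}W$ and a set $D\subseteq B_L$ such that words of $B_L^\infty$ with $\mathrm{Inf}=D$ occur both inside and outside $L$. Adding or removing a prefix from $B_L^*$ does not affect membership in $L$, and we use this freely. It shows that $D\neq\emptyset$, and that both words may be taken in $D^\omega$. It also gives the first property of (B) for any $e\in D$ and $v\in D^*$.

Let $\sigma\in D^\omega$ contain every word of $D^*$ infinitely often. By passing to the complement of $W$ if necessary, assume $\sigma\notin L$. Take $h$ from (R2) and let $S=h(D^*)$.

Call an idempotent *accepting* if it is $h(z)$ for some $z\in D^*$ which contains every event of $D$ and has $z^\omega\in L$. One exists, by (R3) and (R2) applied to a word of $L\cap D^\omega$ with $\mathrm{Inf}=D$. Choose an accepting $g=h(z)$ for which $SgS$ is minimal under inclusion. Call a word $y\in D^*$ *allowed* if $g\in S\,h(y)\,S$, and *forbidden* otherwise. A word with a forbidden factor is forbidden.

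*Claim:* some word is forbidden. Split a suffix of $\sigma$ into blocks, each containing $z$, with a common idempotent image $g'$. Then $g'\in SgS$. If the blocks were allowed, we would have $SgS=Sg'S$. By (R4) there would be $y,y'\in D^*$ with $h(yy')=g$ and $h(y'y)=g'$. Then $h(zyy')=g$ and $h(y'zy)=g'$. By (R2), the word $(zyy')^\omega=zy(y'zy)^\omega$ would be in $L$, and hence so would $\sigma$. This proves the claim.

Every power $z^n$ is allowed, and a forbidden word can be obtained from a large power by deleting events one at a time. So there is an allowed word $y_1ey_2$ with $y_1y_2$ forbidden. Extending $y_1$ to the left and $y_2$ to the right, we may assume that $h(y_1ey_2)=g$ and that $y_1$ begins with $z$. Put $v=y_2y_1$. Then

$$(ev)^\omega=ey_2(y_1ey_2)^\omega\in L.$$

The word $vv$ contains both $z$ and the forbidden factor $y_1y_2$. Suppose $\beta\in D^\omega$ contains $vv$ infinitely often. Split a suffix of it into blocks, each containing $vv$, with a common idempotent image $g''$. Then $g''\in SgS$ but $g\notin Sg''S$. By minimality $g''$ is not accepting, so $\beta\notin L$ by (R2). ∎

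### D. Proof of the Task Hierarchy

*Sufficiency in (b) and (c).* By Lemma III.5, a mission built from a staged task has a stage automaton $(Q,q_0,\delta)$. We convert it to one which reads inputs.

The new stages are the pairs $(q,x)$ with $x\in\Sigma\cup\{\bot\}$, starting at $(q_0,\bot)$. On input $x$, the stage $(q,x)$ stays fixed. On an input $y\ne x$, let $p=\delta(q,\lambda(y))$. Move to $(p,y)$ if $p\ne q$, and to $(q,\bot)$ if $p=q$. This automaton is stable and has no cycles other than self-loops. Its first component follows the trace, because a repeated input is either ignored or has no effect on $q$.

The set $I$ of recurring inputs determines the set of recurring events. It is empty if $|I|\le1$, and otherwise consists of the events reported by members of $I$. Accept $I$ at $(q,x)$ if that set is in $\mathcal F_q$. Lemma IV.3 with $C=\Sigma$ now gives a tree in **mBT**. For a mission built from a milestone task, it gives one in **eBT**.

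*Necessity in (c).* If $W$ is not staged then Lemma IV.5 applies. We use disjoint copies of $E$, called *tracks*, and write $W_\tau$ for the instance of $W$ which reads track $\tau$ and ignores the others. Let $k=68$, and take a track $(i,b)$ for each letter.

The inputs are $x_0$ and the letters, and the actions are the vertices of $V$. The input $x_0$ always leads to the letter $(1,1)$. On the letter $(i,b)$, the answer is the selected action with bit $i$ set to $b$. After the answer $t$, the environment may choose any letter $(j,1-t_j)$. In particular the input changes on every tick. Events are reported as follows.

- The input $x_0$ reports $ue$ on each track $(i,0)$ and $u$ on each track $(i,1)$.
- The letter $(i,b)$ reports $e$ on track $(i,b)$ and $v$ on track $(i,1-b)$.

The *true vertex* $s$ starts at $0^k$, and the letter $(i,b)$ sets its bit $i$ to $b$. As long as all answers equal the true vertex, the letters follow edges of the cube. Track $(i,s_i)$ has then read a word of $u(ev)^*e$, and track $(i,1-s_i)$ a word of $u(ev)^*$.

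Let $f$ be the ASM which always answers with the true vertex. Against any tree, and from any point in a run of letters, Lemma IV.4 lets the environment follow edges until an answer is wrong.

*Case (A).* Choose lassos $w_1\in L_1\setminus L_0$ and $w_0\in L_0$. Let $W''$ be whichever of $W$ and its complement omits $\varepsilon$. It is nonempty, as $W$ has two distinct residuals, so it contains a lasso $w_*$. Add one more track, named $*$.

After any answer $t$, the environment may now also begin an *audit*. This reports $w_1$ on each track $(i,t_i)$, $w_0$ on each track $(i,1-t_i)$, and $w_*$ on track $*$. It uses three new inputs for each $t$. The first reports the prefixes of the lassos. The other two alternate forever, each reporting their periods. The mission is

$$W''_*\ \Rightarrow\ \bigwedge_{i,b}W_{(i,b)}.$$

The ASM $f$ accomplishes it. Without an audit the premise is false, and in an audit each track $(i,b)$ receives a word of its residual. Against a tree, the environment audits the first wrong answer $t$. If $t_j\ne s_j$, then track $(j,t_j)$ has residual $L_0$ and receives $w_1$. The mission fails.

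*Case (B).* Add a track $(i,*)$ for each $i$. On it, $x_0$ reports $u$, and the letters $(i,0)$ and $(i,1)$ report $ev$. The mission, which has $3k=204$ instances, is

$$\bigwedge_i\Big(W'_{(i,*)}\ \Rightarrow\ W'_{(i,0)}\wedge W'_{(i,1)}\Big).$$

Under $f$, if bit $i$ changes finitely often then its three tracks read words of $u\{e,v\}^*$. Otherwise all three read $u(ev)^\omega$. Either way the implication holds.

Against a tree, the environment obtains a wrong answer $t$, say with $t_j\ne s_j$. It then plays the letter $(j,1-t_j)=(j,s_j)$, which leaves the true vertex unchanged. It repeats this forever. Some letter $(j,b)$ is played in this way infinitely often. On each such occasion after the first, the previous letter with index $j$ was also $(j,b)$. So track $(j,1-b)$ reads $vv$ infinitely often, while track $(j,*)$ reads $u(ev)^\omega$. The mission fails.

*Necessity in (b).* By (c), we may assume that $W$ is staged but is not a milestone task. Then some word $u$ reaches a stage $q$ at which membership in $\mathcal F_q$ is not constant on the sets of events looping at $q$. So there are two such sets $D$ and $D\cup\{e\}$ of which exactly one is in $\mathcal F_q$. By passing to the complement, assume it is $D\cup\{e\}$.

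Take two tracks and the mission $W_1\wedge W_2$. The initial input reports $u$ on both tracks and leads to a silent hub. There, the action $j\in\{1,2\}$ leads to an input which reports the events of $D$ on both tracks and $e$ on track $j$, and then returns to the hub. Alternating the actions accomplishes the mission. In a tree from **eBT** the latches eventually stop changing. The action at the hub is then constant, so one track has $\mathrm{Inf}=D$.

*Part (a).* Missions built from $\emptyset$ or $E^\infty$ are always false or always true. For the converse, by (b) we may assume that $W$ is any other milestone task. Then some finite word $u$ differs from $\varepsilon$ in its membership of $W$.

Let the environment report either $u$ or nothing on track 1, and then pass to a silent hub. The action there decides whether $u$ or nothing is reported on track 2, and no further events occur. Copying the environment accomplishes $W_1\Leftrightarrow W_2$. A pure BT always selects the same action at the hub, and so fails.

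*Part (d).* Missions are regular, so a finite-state controller exists by [12]. Concretely, take a memoryless strategy [15] in the parity game on pairs of an input and a state of a deterministic automaton for the mission, with priorities on the transitions. A repeated input leaves the pair unchanged, so this is an FSM in the sense of [1]. ∎

### E. Do frequent ticks help?

Our counterexamples report several events at once. One might hope that a tree which saw them one at a time would do better. For halting nodes it does not.

**Theorem IV.6.** *Suppose all memory nodes are halting, and only environments reporting at most one event per input are considered. Then Theorem IV.1 still holds, with 204 replaced by a number depending on $W$.*

*Proof.* In each counterexample, replace every input by a chain of inputs which reports its events one at a time. Only the action at the end of a chain has any effect. Only Lemma IV.4 needs a new proof. Each letter is now a block of at most $n$ inputs, where $n$ depends on $W$ but not on $k$, and the answer is read on the last tick of the block. Take $k=200n$.

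Remove eternal memory as before, and consider only configurations produced by a tick. In these, a subtree which did not return Running has all its bits clear. Transparency now refers to every input of every block.

Let $Z$ have a transparent context $\kappa$. A tick is an *interruption* if $Z$ does not return Running, or if a child of $Z$ returns Running which did not do so on the previous tick. In the first case $Z$ ends the tick clear. In the second, that child began the tick clear and any other child ends it clear. So the action and the resulting configuration at the first interruption in a block are determined by $\kappa$, the letter, the position in the block, and one of four outcomes. These in turn determine the answer.

Let $F(\kappa)$ be the set of edges with these answers. It has at most $4n$ edges per letter. Call a vertex calm if at most $50n$ of its outgoing edges are in $F(\kappa)$, and define good edges as before. Fewer than $32n$ vertices are not calm. Hence a calm vertex has at least $118n$ good outgoing edges, and each letter has at most $36n$ edges which are not good.

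Say that $Z$ is in charge if some faithful pair has a transparent context for $Z$ and a calm vertex. As before, the whole tree is in charge and no leaf is.

Let $Z$ be in charge. Good edges cause no interruption, so along them one child $Z'$ runs on every tick, and its context never changes. From a calm vertex $s$, more than $36n$ good edges leave bit $i$ alone. One of their heads therefore has a good edge with letter $(i,1-s_i)$. Repeating this from the head of that edge gives the letter $(i,s_i)$. So every letter occurs along good edges, and the context of $Z'$ is transparent. One more good edge reaches a vertex which is calm for that context. Thus $Z'$ is in charge, and we obtain the same contradiction. ∎

### F. Tasks versus readability

For staged tasks, the structure of the tree can mirror the specification. In Lemma IV.3 each change of stage is a guard with eternal memory, and each list of recurring goals is a Sequence with memory. For example, the template for visiting regions $P_1$ and $P_2$ infinitely often is

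$$\big(([P_1]\ ?\ \pi_1)\to^*([P_2]\ ?\ \pi_2)\big)\to\pi,$$

which is the familiar patrol tree. Whenever the patrol is possible, it is achieved by this tree for some choice of policies. We do not claim that the templates are always small, as both the unfolding of the stages and the Zielonka tree can be exponentially large.

The boundary can separate requirements which sound alike. 'If requests recur then grants recur' is staged. 'Every request is eventually granted' is not, since its residual moves back and forth as requests are made and met. 'Lock and unlock alternate' is not staged for the same reason.

This sharpens the discussion in [1] of conditions which depend on the past. A fact which becomes true once, such as having opened a door, can be kept in the tree. Facts which keep changing cannot always be, and must then be supplied by a variable, a further kind of node or the environment.

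We finish by restating the main result for specification languages.

**Corollary IV.7.** *In the model of Section III, the staged tasks form the largest class of regular tasks which is closed under instances and Boolean combinations and for which **mBT** always suffices. The milestone tasks form the largest such class for **eBT**. Given automata for a regular task, it is decidable whether it is staged.*

*Proof.* The first two statements combine Lemma III.5 and Theorem IV.1. A task which passes the residual test is staged. One which fails it is not supported by **mBT**, by the argument of Section IV-D, and so is not staged. The test is decidable by (R1), since the words over $B_L$ with a given set $\mathrm{Inf}$ form a regular task. ∎

## V. Conclusions and Future Work

We identified the regular tasks which can be combined freely while remaining achievable by BTs with memory. They are the staged tasks, and each of the two memory constructs accounts for one part of their definition.

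Several cases remain open here. We have not characterised the individual tasks for which **mBT** suffices when combinations are not required. Our lower bounds do not cover Parallel nodes or other Decorators, nor retaining nodes in environments with one event per tick. We have also not tried to find the least number of instances at which a task such as request and grant becomes impossible.
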